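# Reachable Fuzzy States of Max-Min Discrete Event Systems: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qiu [1] tests the controllability of a max-min fuzzy discrete event system by listing its reachable fuzzy states. With $n$ crisp states and $k$ membership grades there are at most $k^n$ of them. We determine how far this bound can be improved when the number $m$ of events is fixed and $n\to\infty$. More specifically, (i) for $m\ge3$, the largest $k$ for which the bound is attained is $(m-3)n^2/2+o(n^2)$; (ii) for $m\ge3$, the bound is attained up to a polynomial factor whenever $k\le(m-2)n^2$, while every automaton misses it by an exponential factor if $k\ge(m-2+\varepsilon)n^2$ for a fixed $\varepsilon>0$; (iii) if the grades are unrestricted, two events suffice to reach $(n^2/8)^n n^{-O(1)}$ fuzzy states; (iv) for $m\ge4$ and $2\le k\le(m-3)\binom n2+1$, the worst-case number of memory states needed by a supervisor for a controllable $n$-state max-min specification is exactly $k^n-(k-1)^n$.

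## I. Introduction

In the supervisory control of discrete event systems (DESs), founded by Ramadge and Wonham [2], a supervisor restricts the events of a plant so as to realize a specification. Lin and Ying [3] introduced fuzzy DESs, whose states are vectors of membership grades and whose events are matrices. Qiu [1] proved a controllability theorem for these systems. For max-min automata he also gave a test, in which a *computing tree* lists all reachable fuzzy states. Qiu and Liu [4] later used such trees to test observability. The trees are finite because max-min products create no new grades, but [1] does not estimate how many fuzzy states they contain.

With $n$ crisp states and $k$ grades, the evident upper bound is $k^n$. This is also the standard bound for determinization of fuzzy automata [5,6,7], and it underlies the running-time estimates of later algorithms [8]. In the crisp case, Moore [9] and Meyer and Fischer [10] showed that $2^n$ is attained with two events. The closest earlier work for many grades is by Kupferman and Lustig [11], who showed that the cost of determinizing lattice automata must depend on the size of the lattice.

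If the number of events may grow with $k$, a shift register fed by one constant state reaches $k^{n-1}$ vectors. A fixed number $m$ of events is more delicate. Their matrices can hold $mn^2$ different grades, but such matrices are dense, and a dense matrix tends to overwrite the grades already present in a fuzzy state. To our knowledge, it has not been determined how many grades can be used in full under this constraint.

Let $R(n,m,k)$ be the largest possible number of reachable fuzzy states. For fixed $m\ge3$ and $\varepsilon>0$, and all large $n$, we prove the following.

| Number of grades | $R(n,m,k)$ | Result |
|---|---|---|
| $k\le(m-3)\binom n2+1$ | $=k^n$ | Theorem 1 |
| $k\ge(\frac{m-3}2+\varepsilon)n^2$ | $<k^n$ | Theorem 5 |
| $k\le(m-2)n^2$ | $\Omega(k^n/n^{10})$ | Theorem 2 |
| $k\ge(m-2+\varepsilon)n^2$ | $\le e^{-\Omega(n)}k^n$ | Theorem 4 |

Section II gives definitions and two preliminary lemmas. Section III contains the constructions, including one with only two events. Section IV proves the matching impossibility results. Section V applies the first construction to the memory of supervisors, and Section VI lists some remaining questions.

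## II. Max-Min Automata and Their Fuzzy States

### *A. Definitions*

We follow [1], omitting the tildes. Let $\Lambda\subseteq[0,1]$ be a set of $k$ *grades*. A *max-min automaton over $\Lambda$* with $n$ crisp states consists of an initial row vector $q_0\in\Lambda^n$ and $m$ *events*, which are matrices in $\Lambda^{n\times n}$. An event $W$ sends $x$ to $y=x\odot W$, where
$$y_j=\max_i\min\{x_i,W_{ij}\}.$$
The *reachable fuzzy states* are the vectors $q_0\odot s$, where $s$ ranges over the strings of events.

Thus $R(n,m,k)$ is the maximum size of this set, and we put $R(n,m)=\max_kR(n,m,k)$. Clearly $R(n,m,k)$ is nondecreasing in $m$ and $k$, and only the order of the grades matters. Every coordinate of a reachable vector occurs in $q_0$ or in an event, so
$$R(n,m,k)\le\min\{k,\;mn^2+n\}^n.\tag{1}$$

The *entries* of a matrix are counted with multiplicity, and its *grades* are their different values. We write $\operatorname{Im}W=\{x\odot W:x\in[0,1]^n\}$.

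If $y=x\odot W$, a *witness* of column $j$ is a row $i$ with $y_j=\min\{x_i,W_{ij}\}$. Column $j$ is *carried* if $y_j$ does not occur in column $j$ of $W$. In that case $y_j=x_i<W_{ij}$ for every witness $i$. Hence carried columns with different values have different witnesses.

### *B. Restricting the Grades and Iterating One Event*

**Lemma 1.** (i) Given an automaton over $\Lambda$ and a nonempty $\Lambda'\subseteq\Lambda$, the entries outside $\Lambda'$ can be replaced by elements of $\Lambda'$ so that every reachable vector in $(\Lambda')^n$ stays reachable.

(ii) If $n\le k\le k_0$, then $R(n,m,k)\ge\big(\frac{k-n}{k_0}\big)^nR(n,m,k_0)$.

*Proof:* For (i), apply to all entries a nondecreasing map $\Lambda\to\Lambda'$ that fixes $\Lambda'$. Such a map commutes with max and min. For (ii), take a uniformly random $k$-subset $\Lambda'$ of the $k_0$ grades. It contains all coordinates of a given vector with probability at least $((k-n)/k_0)^n$. Now use (i) and take expectations. $\Box$

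We use two classical facts.

- If $A$ is an $n\times n$ Boolean matrix, then $A^{t+p}=A^t$ for all $t\ge(n-1)^2+1$, provided that $p$ is a multiple of the gcd of the cycle lengths of each strong component containing a cycle [12].
- Positive integers with sum at most $n$ have least common multiple at most $e^{(1+o(1))\sqrt{n\ln n}}$ [13].

The reduction of max-min periods to threshold graphs in the next proof is also known; see Gavalec [14].

**Lemma 2.** There is a function $\omega(n)=e^{o(n)}$ such that every $n\times n$ matrix has at most $\omega(n)$ different max-min powers. Consequently, for every event $a$ of an automaton over $\Lambda$, the number of reachable fuzzy states is at most
$$\omega(n)\Big(1+\sum_{W\ne a}|\Lambda^n\cap\operatorname{Im}W|\Big).\tag{2}$$

*Proof:* Define the weight of a simple cycle to be its least entry. Examine the cycles in nonincreasing order of weight, and keep a cycle if it is vertex-disjoint from those already kept. Let $p$ be the least common multiple of the lengths of the kept cycles. Then $p=e^{o(n)}$.

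Consider the graph of entries at least $\theta$, and a cycle in one of its strong components. This cycle is kept or meets a kept cycle of weight at least $\theta$. In both cases the component contains a kept cycle. Thus $p$ is a period, from exponent $(n-1)^2+1$ on, of every threshold matrix, and hence of the matrix itself.

For (2), every reachable vector has the form $z\odot a^t$, where $z=q_0$ or $z$ is a reachable vector in the image of another event. $\Box$

In particular, $R(n,1)=e^{o(n)}$.

## III. Automata with Many Reachable Fuzzy States

In the first two constructions, $N$ crisp states serve as *cells*. Initially one cell holds $1$ and all other states hold $0$. Some events, called *control events*, serve only to rearrange and clear the cells.

**Lemma 3.** Every permutation of the cells, and the clearing of any chosen cell, can be performed by strings of

(i) three $0$-$1$ events, when $n=N\ge2$;

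(ii) two $0$-$1$ events, when $n=N+2\ge5$. The two auxiliary states hold $0$ before and after each operation.

*Proof:* For (i), use the cycle $(1\,2\cdots N)$, the transposition $(1\,2)$, and an event that clears cell 1.

For (ii), call the auxiliary states $u,u'$. Let $\alpha$ rotate the cells and clear $u,u'$, and let $\beta$ be the permutation $(1\,2)(3\,u\,u')$. Then $\alpha$ and $\beta^3$ generate all permutations of the cells, and $\beta^2\alpha$ clears cell 3 and rotates. $\Box$

In case (ii), the remaining events are $N\times N$ matrices padded with zeros. In both cases it is enough to produce the desired values somewhere in the cells, since unwanted values can be cleared afterwards.

### *A. Reaching Every Vector*

**Proposition 1.** Let $N\ge2$ and $r\ge1$. There are a set $\Lambda\supseteq\{0,1\}$ of $r\binom N2+1$ grades and $r$ events over $\Lambda$ which, together with the control events, make every vector in $\Lambda^N$ reachable.

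*Proof:* Each event has ones on the diagonal and zeros above it. The $r\binom N2$ positions below the diagonals receive distinct positive grades, the largest being $1$. Arrange them so that, across all events, the grades in column $j$ exceed those in column $j+1$. For a positive grade $v$, let $c(v)\le N-1$ be the column in which it occurs below a diagonal. Thus $v\ge v'$ implies $c(v)\le c(v')$.

We use induction on the number $\ell$ of nonzero values $t_1\ge\dots\ge t_\ell$ of the target. The case $\ell=0$ is trivial. If $\ell=1$ and $t_1=W_{ij}$, move the initial $1$ to cell $i$ and apply $W$.

Let $\ell\ge2$ and $d=N-\ell$. The main point is to choose which value is produced last. Let $p$ be the largest index in $\{2,\dots,\ell\}$ such that
$$p=2\quad\text{or}\quad c(t_p)\ge d+p-1.$$
Write $t_p=W_{ij}$ with $i>j=c(t_p)$. Then
$$c(t_q)\le d+q-2\quad(q>p),\qquad\quad p-1\le j\le d+p-1.\tag{3}$$
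Only the last inequality needs an explanation. If $p<\ell$, it follows from $j\le c(t_{p+1})$. If $p=\ell$, it says that $j\le N-1$.

Define $x$ as follows:

- put $t_1,\dots,t_{p-2}$ in cells $1,\dots,p-2$;
- put $t_{p-1}$ in cell $i$;
- put $t_{p+1},\dots,t_\ell$, in this order, in the last $\ell-p$ cells other than $i$;
- put zeros elsewhere.

For $q>p$, the cell holding $t_q$ has index at least $d+q-1$. By (3), this index exceeds both $j$ and $c(t_q)$. Also $p-2<j<i$. So the prescribed cells are distinct and $x_j=0$. By induction, $x$ is reachable.

Let $y=x\odot W$, so that
$$y_u=\max\Big\{x_u,\ \max_{u'>u}\min\{x_{u'},W_{u'u}\}\Big\}.$$
Cells $1,\dots,p-2$ and cell $i$ keep their values, since no later cell holds a larger one. Cell $j$ receives $\min\{t_{p-1},t_p\}=t_p$ from row $i$, and at most $t_p$ from the other rows. Finally, suppose cell $u$ holds $t_q$ with $q>p$. Later rows other than $i$ hold at most $t_q$, and $W_{iu}<t_q$ because $u>c(t_q)$. Thus $y_u=t_q$.

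So $y$ contains $t_1,\dots,t_\ell$ in distinct cells, as required. $\Box$

**Example 1.** For $N=3$ and $r=1$, take
$$W=\begin{bmatrix}1&0&0\\1&1&0\\0.7&0.4&1\end{bmatrix}.$$
For the values $1,0.7,0.7$ the proof selects $p=2$, and the last step is $[0\ \ 0.7\ \ 1]\odot W=[0.7\ \ 0.7\ \ 1]$. For $0.7,0.4,0.4$ it selects $p=3$, and the last step is $[0.7\ \ 0\ \ 0.4]\odot W=[0.7\ \ 0.4\ \ 0.4]$. With the control events, all 64 vectors over $\{0,0.4,0.7,1\}$ are reachable.

**Theorem 1.** If $n\ge2$, $m\ge3$ and $k\le(m-3)\binom n2+1$, then $R(n,m,k)=k^n$.

*Proof:* The case $m=3$ is trivial. Otherwise use Lemma 3(i), Proposition 1 with $r=m-3$, and Lemma 1(i). $\Box$

### *B. Reaching a Polynomial Fraction of the Vectors*

If some vectors may be missed, both sides of the diagonal can hold useful grades. A sequence in $\{1,\dots,M\}^M$ is a *parking function* if its $p$th largest term is at most $M+1-p$ for every $p$. There are $(M+1)^{M-1}$ such sequences [15].

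**Theorem 2.** Let $m\ge3$, $n\ge5$ and $k_0=(m-2)(n-4)^2+2$. Then
$$R(n,m,k_0)\ge k_0^{\,n-5}.$$
Moreover, for each fixed $m\ge3$ there is $c>0$ such that $R(n,m,k)\ge ck^n/n^{10}$ for all large $n$ and all $k\le(m-2)n^2$.

*Proof:* Use Lemma 3(ii), and put $N=n-2$, $M=N-2$ and $r=m-2$. Choose grades $v(j,h,s)\in(0,1)$, for $1\le j,h\le M$ and $1\le s\le r$, which decrease strictly in the lexicographic order of $(j,h,s)$.

The event $W_s$ has ones on the diagonal. In column $j$, its entry in the $h$th row other than row $j$ is $v(j,h,s)$. All remaining entries are zero. There are $rM^2+2=k_0$ grades.

Let $(j_p)$ and $(h_p)$ be parking functions of length $M$, let $(s_p)\in\{1,\dots,r\}^M$, and put $v_p=v(j_p,h_p,s_p)$. We claim that $[v_1\ \cdots\ v_M\ 1\ 0]$ is reachable. Since cells can be permuted, we may assume $h_1\ge\dots\ge h_M$.

Suppose the cells hold $v_1,\dots,v_{p-1}$, one $1$, and zeros. Write $(j,h,s)=(j_p,h_p,s_p)$. Leave cell $j$ empty and put the $1$ in the $h$th cell other than $j$. Put the $p-1$ stored values, in nonincreasing order, in the last $p-1$ cells other than $j$. Since $h\le M+1-p$, these cells come after the one holding $1$. Their entries in column $j$ of $W_s$ are therefore less than $v_p$. Applying $W_s$ writes exactly $v_p$ in cell $j$.

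This step also preserves the $1$ and the stored values. Indeed, the $q$th stored value from the end is in a cell $u\ge N-q=M+2-q$. By the parking condition on $(j_p)$, it comes from a column of index at most $M+1-q<u$. So it exceeds every off-diagonal entry of column $u$. Clearing the other cells completes the induction and proves the claim.

Different choices of the three sequences give different vectors. Their number is
$$r^M(M+1)^{2M-2}\ge\big(r(M+1)^2\big)^{M-1}\ge k_0^{\,n-5}.$$

For the second assertion there are three ranges of $k$.

- If $k\le\binom{n-2}2+1$, then Proposition 1, Lemma 3(ii) and Lemma 1(i) give $k^{n-2}$ vectors.
- If $\binom{n-2}2+1<k\le k_0$, then Lemma 1(ii) gives $(k-n)^n/k_0^5=\Omega(k^n/n^{10})$ vectors.
- If $k_0<k\le(m-2)n^2$, use the automaton above and $(k_0/k)^n\ge(1-4/n)^{2n}=\Omega(1)$. $\Box$

### *C. Two Events*

With two events, the dense matrix must also take part in moving the data. We keep small values in its rows and large values in its columns, so that it normally has no effect.

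**Theorem 3.** For $n\ge30$, we have $R(n,2)\ge\big((n-26)^2/8\big)^{n-25}$.

*Proof:* Let $N=\lfloor(n-23)/2\rfloor$. Take two rings of states, $A_0,\dots,A_N$ and $B_0,\dots,B_{N-1}$, and two registers $D,E$. The four states $A_0,B_0,D,E$ are the *ports*.

Choose distinct grades $v_{ij}\in(0,1)$ for $1\le i\le N$ and $1\le j\le N-1$. Identifying states with their contents, define *firing* to be the operation
$$B_j:=\max\Big\{B_j,\ \max_{i\ge1}\min\{A_i,v_{ij}\}\Big\}\qquad(j\ge1).$$
It is idempotent and involves no port. We need five *instructions*, each of which leaves unmentioned ports unchanged:
$$I_1:\ A_0:=D,\ B_0:=0;\qquad I_2:\ \text{no change};\qquad I_3:\ E:=B_0,\ A_0:=0;$$
$$I_4:\ B_0:=E,\ D:=E;\qquad I_5:\ A_0:=E.$$
Add a state $(\pi,s)$ for every port $\pi$ and $1\le s\le5$. This gives $2N+23$ states, and one unused state is added if necessary.

The event $\alpha$ rotates both rings by one position and preserves $D,E$. It also loads into $(\pi,s)$ the value that $I_s$ would give to $\pi$ after this rotation. This is a $0$-$1$ matrix.

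The event $\beta$ preserves $A_1,\dots,A_N$ and fires. For every port it also shifts
$$\pi\leftarrow(\pi,1)\leftarrow\cdots\leftarrow(\pi,5)\leftarrow0.$$
Thus $\alpha\beta^s$ rotates, fires, and executes $I_s$. The ring lengths are coprime. So a string $\alpha^t\beta^s$ with $t\ge1$ can bring the rings into any chosen pair of positions, fire, and execute any chosen instruction.

Regard each ring as carrying cells that move with it. Reserve one cell of the first ring as the *source* and one of the second as the *target*. The others are $A$-data and $B$-data. Initially $D$ and the second ring hold ones, and everything else holds zero. Suppose that $v=v_{ij}$ satisfies
$$\text{all $A$-data}\ \le\ v\ \le\ D\ \le\ \text{all $B$-data}.\tag{4}$$
We can write $v$ into any data cell as follows.

1. Bring the source and target to the ports and execute $I_1$. By (4), firing changes nothing.
2. Bring the source to $A_i$ and the target to $B_j$, and execute $I_2$. By (4), firing writes exactly $v$ in the target and changes no data.
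3. Return both to the ports and execute $I_3$. Again firing changes nothing. Now $E=v$, and the source holds $0$.
4. Bring the chosen data cell to its port. Execute $I_4$ for a $B$-cell or $I_5$ for an $A$-cell. Firing changes nothing, since the first ring holds values at most $v$ and the second holds values at least $v$.

Take any assignment of grades $v_{ij}$ to the $2N-1$ data cells in which no $A$-value exceeds a $B$-value. Write the $B$-values in nonincreasing order, and then the $A$-values in nondecreasing order. Condition (4) holds each time. Finally, rotate the rings to their initial positions, so that different assignments give different fuzzy states.

Every sequence of $2N-1$ of the grades $v_{ij}$ is determined by such an assignment together with the positions of its $N$ smallest terms, ties being broken by position. So there are at least $(N(N-1)/2)^{2N-1}$ assignments. The bound follows from $N\ge(n-24)/2$. $\Box$

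**Corollary 1.** There is an absolute constant $c>0$ such that, for all $m\ge2$ and $n\ge30$,
$$(cmn^2)^n\le R(n,m)\le(mn^2+n)^n.$$

*Proof:* Use Theorem 3 for $m\le3$, Theorem 1 for $m\ge4$, and (1). $\Box$

## IV. Sharpness of the Two Thresholds

### *A. Exponential Loss Beyond $(m-2)n^2$ Grades*

We first show that an event with quadratically many grades has a small image.

**Lemma 4.** For all $\delta,C>0$ there is $c>0$ such that the following holds for large $n$. If $V$ is a set of at most $Cn^2$ grades, and at least $\delta n^2$ of them occur in $W$, then
$$|V^n\cap\operatorname{Im}W|\le e^{-cn}|V|^n.$$

*Proof:* We may assume $\delta\le1\le C$. Put $\gamma=\delta/(16C)$, and choose $\theta\in V$ so that the proportion of elements of $V$ that are at most $\theta$ lies in $[\gamma,2\gamma]$. Then $W$ has at least $\delta n^2/2$ entries above $\theta$. Call a row *heavy* if it has at least $\delta n/4$ such entries. There are at least $\delta n/4$ heavy rows.

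Choose $y\in V^n$ uniformly, and let $Z=\{j:y_j\le\theta\}$. Call $j$ *bad* if $y_j$ occurs in column $j$ of $W$ or equals an earlier coordinate of $y$. Conditional on the earlier coordinates, this has probability at most $2/(\delta n)$. Each of the following has exponentially small probability.

- At least $\delta n/16$ indices are bad. The probability is at most $2^n(2/(\delta n))^{\delta n/16}$.
- $|Z|\ge3\delta n/16$. Here $|Z|$ is binomial with mean at most $\delta n/8$, so Hoeffding's inequality applies.
- Some heavy row has no entry above $\theta$ in the columns of $Z$. The probability is at most $n(1-\gamma)^{\delta n/4}$.

Suppose none of these occurs and $y=x\odot W$. Every heavy row $i$ has $x_i\le\theta$, since otherwise $y_j>\theta$ for some $j\in Z$. On the other hand, more than $n-\delta n/4$ columns are outside $Z$ and not bad. They are carried and have distinct values, so their witnesses are distinct rows with $x_i>\theta$. This gives more than $n$ rows, a contradiction. $\Box$

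**Theorem 4.** For fixed $m\ge2$ and $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and all $k\ge(m-2+\varepsilon)n^2$,
$$R(n,m,k)\le e^{-cn}k^n.$$

*Proof:* Let $V$ be the set of grades that actually occur, so that $|V|\le\min\{k,(m+1)n^2\}$. If $|V|\le(m-2+\varepsilon/2)n^2$, the bound $|V|^n$ suffices.

Otherwise, at most one event has fewer than $\varepsilon n^2/5$ grades, since two such events would give $|V|\le(m-2+2\varepsilon/5)n^2+n$. Let $a$ be this event, or any event if there is none. Apply (2) over $V$, and bound each summand by Lemma 4. $\Box$

### *B. Failure of Equality Beyond $(m-3)n^2/2$ Grades*

**Theorem 5.** Fix $m\ge3$ and $\varepsilon>0$. For all large $n$ and all $k\ge(\frac{m-3}2+\varepsilon)n^2$, we have $R(n,m,k)<k^n$. Consequently,
$$\max\{k:R(n,m,k)=k^n\}=\frac{m-3}2\,n^2+o(n^2).$$

The proof mirrors Theorem 1. One event must erase, two others must have few grades, and only about half the entries of each remaining event are useful. The erasing event needs the most care, because it may have many grades.

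*Proof:* We may assume $\varepsilon<1$ and $\min\Lambda=0$. Suppose all of $\Lambda^n$ is reachable. By (1), $k\le(m+1)n^2$. Put $\delta=\varepsilon/(3m+2)$. Throughout, $n$ is large in terms of $m$ and $\varepsilon$.

*Step 1. Some event $e$ has a zero row.*

The vector $q_0$ is nonzero and the zero vector is reachable. So some event $e$ sends a nonzero vector to zero, and it must have a zero row.

*Step 2. Two events $a,b$, both different from $e$, have fewer than $4\delta n^2$ grades each.*

Call an event *poor* if it has fewer than $\delta n^2$ grades. By (2) and Lemma 4, at least two events are poor. We are done unless the poor events are exactly $e$ and one other event $a$.

In that case, obtain $V$ from $\Lambda$ by deleting $0$ and the grades of $q_0$, $e$ and $a$. Then $|V|\ge\delta n^2$. Suppose every remaining event has at least $4\delta n^2$ grades. Each then has at least $\delta n^2$ grades in $V$.

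Let $y\in V^n$ have distinct coordinates. Write $y=z\odot a^t$, where $z=q_0$ or $z$ is in the image of an event other than $a$. Since $V$ avoids the grades of $a$, the vector $z$ is a rearrangement of $y$. Thus $z\ne q_0$. Also $z\notin\operatorname{Im}e$, since all $n$ columns would be carried and would need $n$ distinct nonzero rows as witnesses.

By Lemmas 2 and 4, there are at most $m\,\omega(n)\exp(-cn)|V|^n$ such vectors $y$. But their number is at least $(|V|-n)^n=\Omega(|V|^n)$. This contradiction supplies $b$.

*Step 3. A set of grades that will be missed.*

Call the $m-3$ events other than $a,b,e$ *ordinary*, and put $\mu=\lceil m/\delta\rceil$. Obtain $U$ from $\Lambda$ by deleting:

- $0$ and the grades of $q_0$, $a$ and $b$;
- the grades that occur in more than $\mu$ positions of the events altogether, of which there are at most $\delta n^2$;
- the values of the $\lfloor(\frac12+3\delta)n^2\rfloor$ largest entries of each ordinary event.

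At most $(\frac{m-3}2+3m\delta)n^2+n+1$ grades are deleted, so $|U|\ge\delta n^2$.

For an $n$-element set $T\subseteq U$, a *$T$-vector* is an arrangement of the elements of $T$. An event $W$ *creates* $T$ if $x\odot W$ is a $T$-vector for some $x$ that is not a $T$-vector. In that case some element of $T$ is missing from $x$, and therefore occurs in $W$.

Since $q_0$ is not a $T$-vector, every such $T$ must be created by an event. This event cannot be $a$ or $b$. We shall find a $T$ that no other event creates either.

Call a set of grades *narrow* if every event has at most $\delta n^2$ entries in the closed interval spanned by the set. If a set is divided into consecutive blocks, at most $m/\delta$ blocks fail to be narrow.

Call a set of grades *$\lambda$-thin* if all its occurrences, in all events, lie within a set of at most $\lambda n$ column indices. For fixed $\lambda\in(0,1)$, put $C(\lambda)=\lceil(2/\lambda)^\mu\rceil$. Then
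$$\text{any } C(\lambda)n \text{ elements of } U \text{ include a $\lambda$-thin set of size } n.\tag{5}$$
Indeed, a random set of $\lfloor\lambda n\rfloor$ column indices covers all occurrences of a given element of $U$ with probability at least $(\lambda/2)^\mu$.

*Step 4. No ordinary event creates a narrow, $\delta$-thin set $T$.*

Suppose $y=x\odot W$ is a $T$-vector. At least $n-\delta n$ columns are carried; choose a witness for each. The witness of the $p$th largest value has at most $p$ entries above $\max T$, because each such entry forces a coordinate of $y$ to be at least that value. There are at most $\delta n$ other rows. So $W$ has at most $n(n+1)/2+\delta n^2$ entries above $\max T$.

If $W$ is ordinary and creates $T$, then some $v\in T$ occurs in $W$. By the definition of $U$, at least $(\frac12+3\delta)n^2-1$ entries of $W$ exceed $v$. By narrowness, at least $(\frac12+2\delta)n^2-1$ entries exceed $\max T$. This is a contradiction.

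*Step 5. For some narrow, $\delta$-thin $T$, no $T$-vector lies in $\operatorname{Im}e$.*

For a set $X$ of columns and $t>0$, define
$$\Gamma_t(X)=\{i:e_{ij}\ge t\text{ for some }j\in X\},\qquad \Delta_t(X)=|X|-|\Gamma_t(X)|.$$
Let $d(t)=\max_X\Delta_t(X)$. By Step 1, $d(t)\ge1$. Put $\eta=\delta/(16C(\delta))$.

*Case 1: at least half the grades $t\in U$ satisfy $d(t)>\eta n$.*

Divide these grades into consecutive blocks of size $C(\eta)n$, discarding a remainder. Some block is narrow. By (5), it contains an $\eta$-thin set $T$ of size $n$, which is also $\delta$-thin.

If a $T$-vector were in $\operatorname{Im}e$, its carried columns and their witnesses would form a matching of size at least $n-\eta n$, using entries at least $\min T$. This would give $d(\min T)\le\eta n$, a contradiction.

*Case 2: at least half the grades $t\in U$ satisfy $d(t)\le\eta n$.*

Divide these grades into consecutive blocks $U_1>\dots>U_B$ of size $2C(\delta)n$, discarding a remainder. Then $B\ge4\eta n-1$. Put $\tau_p=\min U_p$.

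Let $X_{B+1}$ be the set of all columns. For $p=B,\dots,1$, choose $X_p$ inclusion-minimal among the subsets of $X_{p+1}$ that maximize $\Delta_{\tau_p}$, and put $d_p=\Delta_{\tau_p}(X_p)$. Since $\Delta_t(X)$ is nondecreasing in $t$,
$$X_1\subseteq\dots\subseteq X_B,\qquad \eta n\ge d_1\ge\dots\ge d_B\ge1.$$
At most $\eta n$ indices have $d_{p-1}\ne d_p$, and at most $\eta n$ have $|X_p\setminus X_{p-1}|>1/\eta$. We can therefore fix $p\ge2$ such that $U_p$ is narrow, $d_{p-1}=d_p$, and $|X_p\setminus X_{p-1}|\le1/\eta$. Write
$$X=X_{p-1},\qquad L=X_p\setminus X,\qquad Q=\Gamma_{\tau_{p-1}}(X),\qquad P=\Gamma_{\tau_p}(X_p)\setminus Q.$$
The set $X$ is nonempty because $d_{p-1}\ge1$. Call an entry *high* if it is at least $\tau_{p-1}$, so that it exceeds every element of $U_p$. We need two facts.

(a) *Every row of $Q$ has at least two high entries in $X$.* If a row had only one, deleting that column from $X$ would not decrease $\Delta_{\tau_{p-1}}$, contrary to minimality.

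(b) *There is a perfect matching of high entries between $P$ and $L$.* The equality $d_{p-1}=d_p$ gives $|P|=|L|$. For $L'\subseteq L$, the inequality $\Delta_{\tau_{p-1}}(X\cup L')\le\Delta_{\tau_{p-1}}(X)$ shows that at least $|L'|$ rows outside $Q$ have a high entry in $L'$. These rows lie in $P$, so Hall's theorem applies.

Delete from $U_p$ the values
$$e_{ij}\quad(i\in P,\ j\in L)\qquad\text{and}\qquad\max_{j\in X}e_{ij}\quad(i\in P).\tag{6}$$
There are at most $\eta^{-2}+\eta^{-1}$ of them. By (5), the rest of $U_p$ contains a $\delta$-thin set $T$ of size $n$, and $T$ is narrow.

Suppose $y=x\odot e$ is a $T$-vector. Let $v=\max_{j\in X}y_j$, attained at the unique column $j_0\in X$. By (a), every $i\in Q$ has $x_i<v$. Put
$$S=\{i\in P:x_i\ge v\},\qquad Y=\{j\in X_p:y_j\ge v\}.$$
A witness $i$ of a column in $Y$ belongs to $\Gamma_{\tau_p}(X_p)$ and has $x_i\ge v$, so it lies in $S$. By (b), $|Y\cap L|\ge|S|$. Also $Y\cap X=\{j_0\}$. Thus $|Y|>|S|$, and two columns of $Y$ share a witness $i\in S$. Their values differ, so one of them, say $j$, satisfies $y_j=e_{ij}$.

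If $j\in L$, this value was deleted in (6). If $j=j_0$, all other entries of row $i$ in $X$ are less than $v$, because $x_i\ge v$ and $j_0$ is unique. Then $v=\max_{j'\in X}e_{ij'}$, which was also deleted. Both alternatives are impossible, and Step 5 is proved.

By Steps 3–5, no $T$-vector is reachable, a contradiction. The displayed asymptotic formula now follows from Theorem 1. $\Box$

## V. The Memory of Supervisors

We recall the setting of [1]. An automaton $G$ generates the fuzzy language $\mathcal L_G(s)=\max_i(q_0\odot s)_i$. Each event $\sigma$ has a degree of uncontrollability $\Sigma_{uc}(\sigma)\in[0,1]$. A supervisor $S$ assigns an enabling degree $S(s)(\sigma)$ after each string $s$. It is *admissible* if $S(s)(\sigma)\ge\min\{\Sigma_{uc}(\sigma),\mathcal L_G(s\sigma)\}$. The controlled language is defined by
$$\mathcal L_{S/G}(\epsilon)=1,\qquad \mathcal L_{S/G}(s\sigma)=\min\{\mathcal L_{S/G}(s),\mathcal L_G(s\sigma),S(s)(\sigma)\}.$$

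Let the specification be $K=\mathcal L_H\subseteq\mathcal L_G$, with $K(\epsilon)=1$. By [1, Theorem 1], an admissible supervisor with $\mathcal L_{S/G}=K$ exists exactly when
$$\min\{K(s),\Sigma_{uc}(\sigma),\mathcal L_G(s\sigma)\}\le K(s\sigma)\quad\text{for all }s,\sigma.\tag{7}$$
We say that $S$ has $M$ *memory states* if $S(s)$ depends only on the state reached on $s$ by some $M$-state deterministic automaton.

**Theorem 6.** (i) If $H$ has $n$ crisp states and $k$ grades, and $K$ satisfies (7), then $K$ is realized by an admissible supervisor with at most $k^n-(k-1)^n$ memory states.

(ii) For $n\ge2$, $m\ge4$ and $2\le k\le(m-3)\binom n2+1$, there is such an instance, with $m$ events and a one-state plant, in which every supervisor realizing $K$ needs at least that many memory states.

*Proof:* (i) Let $\Lambda$ be the set of grades of $H$; it contains $1$. The memory states are the vectors in $\Lambda^n$ with maximum $1$, starting from the initial vector of $H$. In state $x$, enable $\sigma$ to degree
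$$\max\{\Sigma_{uc}(\sigma),\ \max_i(x\odot\sigma)_i\},$$
where $\sigma$ acts by its matrix in $H$. After $\sigma$, replace $x$ by $x\odot\sigma$ and raise its maximal coordinates to $1$. This supervisor is admissible.

By induction, the fuzzy state of $H$ after $s$ is the memory vector $x$ truncated at $K(s)$. Hence $K(s\sigma)=\min\{K(s),\max_i(x\odot\sigma)_i\}$. If $\mathcal L_{S/G}(s)=K(s)$, then
$$\mathcal L_{S/G}(s\sigma)=\max\big\{\min\{K(s),\mathcal L_G(s\sigma),\Sigma_{uc}(\sigma)\},\ K(s\sigma)\big\},$$
which equals $K(s\sigma)$ by (7).

(ii) Take $H$ from Theorem 1, retaining the grades $0$ and $1$, and hence the control events. Let $G$ have one state and all entries $1$, and let $\Sigma_{uc}=0$. Then (7) holds.

Suppose $K(s)=K(s')=1$, and that $s,s'$ lead to the same memory state of a supervisor realizing $K$. Then $K(su)=K(s'u)$ for every string $u$. Taking for $u$ a string that clears every cell except $j$ shows that the fuzzy states of $H$ after $s$ and $s'$ agree in coordinate $j$. So these states are equal. All $k^n-(k-1)^n$ vectors with maximum $1$ are reachable, and they therefore require different memory states. $\Box$

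**Remark 1.** The same strings $u$ separate all $k^n$ fuzzy states of $H$. In the range of Theorem 6(ii), the determinization bound $k^n$ is thus attained even by algorithms that return a minimal crisp-deterministic automaton, such as that of [8].

**Remark 2.** Testing (7) does not require listing the fuzzy states. By the standard decomposition into threshold languages, one may run a crisp subset construction for each grade of $G$, $H$ and $\Sigma_{uc}$. If $G$ has $n'$ states, each construction visits at most $2^{n+n'}$ pairs. The computing tree can instead contain $n^{2n}2^{-O(n)}$ different fuzzy states. Theorem 6 shows that, with four or more events, growth of this order is unavoidable in the worst case for the supervisor's state set.

## VI. Concluding Remarks

For a fixed number $m\ge3$ of events, the bound $k^n$ on the fuzzy states in a computing tree has two thresholds. It ceases to be exact at $(m-3)n^2/2+o(n^2)$ grades, and it ceases to be correct up to subexponential factors at $(m-2)n^2+o(n^2)$ grades. With unrestricted grades, the worst case is $e^{o(n)}$ for one event and $(\Theta(mn^2))^n$ for every $m\ge2$.

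Two questions remain open. First, we have not determined the exact exponential constant when the grades are unrestricted. Theorems 2–4 place all limit points of $R(n,m)^{1/n}/n^2$ in the interval $[\max\{1/8,m-2\},\,m)$ for each fixed $m\ge2$. Second, for $m=2$ and $m=3$, Theorem 5 shows only that the largest $k$ with $R(n,m,k)=k^n$ is $o(n^2)$, and its true order of growth is not settled here.
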